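# Exact Dimension-Free Rates for the Online Distributional Best-Response Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the online best-response algorithm of Chen, Fattahi and Shafiee solves a Wasserstein distributionally robust optimization (DRO) problem when the decision dimension is unrestricted. After $T$ observations, the averaged decision has expected gap $O(T^{-1/4})$, and the decisions actually played have mean gap $O(T^{-1/6})$. Neither bound involves the decision dimension, the data dimension or the radius. We construct instances showing that both exponents are exact for every Wasserstein order and every radius. We also find the exact exponents in each data dimension. For high-dimensional data, the online algorithm is polynomially more accurate in the worst case than offline DRO.

## 1 Introduction

Wasserstein DRO chooses a decision $x\in\mathcal X\subseteq\mathbb R^n$ that performs well under all distributions near an unknown law $\mathbb P^\star$ on $\mathcal Z\subseteq\mathbb R^m$. For a loss $\ell$, an order $p\ge1$ and a radius $\rho>0$, put

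$$V(x,\mathbb P)=\sup_{\mathbb Q:\ \mathrm W_p^p(\mathbb Q,\mathbb P)\le\rho}\mathbb E_{\mathbb Q}[\ell(x,z)],\qquad \mathrm{Gap}(x)=V(x,\mathbb P^\star)-\min_{x'\in\mathcal X}V(x',\mathbb P^\star).$$

Let $\hat{\mathbb P}_t$ be the empirical law of i.i.d. observations $z_1,\dots,z_t$. Offline DRO [3] minimizes $V(\cdot,\hat{\mathbb P}_T)$. The online algorithm of Chen, Fattahi and Shafiee [1] instead takes one subgradient step on $V(\cdot,\hat{\mathbb P}_t)$ after each observation, and returns the average $\bar x_T$ of its iterates. For light-tailed data and $p\ne m/2$, they prove that with high probability

$$\mathrm{Gap}(\bar x_T)=O\big((\log T/T)^{\min\{1/m,\,1/(2p)\}}\big),\tag{1}$$

with a constant that depends on $n$ and $m$.

Some dependence on dimension might seem unavoidable, because every step reuses all past data. Indeed, $T$ subgradient steps of size $T^{-1/2}$ on a *fixed* sample of size $T$ can leave a constant excess risk [11]. This leads to the following question:

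> *Does the online best-response algorithm converge at a rate that is uniform in both dimensions, and if so, what is that rate?*

### 1.1 Summary of Contributions

We keep the algorithm and step sizes of [1].

◇ We prove that $\mathbb E\,\mathrm{Gap}(\bar x_T)=O(T^{-1/4})$ and $\frac1T\sum_t\mathbb E\,\mathrm{Gap}(x_t)=O(T^{-1/6})$, uniformly in $n$, $m$ and $\rho$ (Theorem 1). As in [1], the constants involve regularity in $z$ only at an optimal decision. The first exponent improves on (1) whenever $m>4$ or $p>2$.

◇ We show that neither exponent can be improved (Theorem 2). The hard instances have $n=O(T^2)$, fixed $m$, compact support and a Lipschitz loss. They work for every exact oracle and every choice of subgradients.

◇ For Lipschitz losses on a cube, we determine the worst case over $n$ for each $m$ (Corollary 1). When $\vartheta:=\min\{p,2\}/m<1/2$, the rates are as follows.

| Offline DRO | Played decisions | Averaged decision |
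|---|---|---|
| $T^{-\vartheta}$ | $T^{-\max\{\vartheta,1/6\}}$ | $T^{-\max\{\vartheta,1/4\}}$ |

For $p=1$, the curse of dimensionality of the averaged decision therefore stops at $m=4$.

Our upper bounds hold in expectation and use oracle tolerance $O(T^{-1/2})$. Our lower bounds concern this algorithm and let $n$ grow with $T$, so they do not exclude faster rates with constants depending on $n$.

### 1.2 Related Work

**Wasserstein DRO at a Fixed Radius.** The closest work is [1], whose algorithm and oracle come from [2]. Uniform convergence gives the offline solution a parametric rate whose constant depends on the entropy of the loss class, and hence on $n$ [4, 5]. The exponent $\min\{p,2\}/m$ is known from empirical optimal transport [6, 7], and our $O(T^{-\vartheta})$ upper bound repeats that argument.

**Overfitting in Stochastic Convex Optimization.** Empirical minimizers can overfit in high dimension [8, 9, 14], as can gradient methods that revisit a fixed sample [11, 12, 13, 15]. Stability bounds [10] are vacuous at the step sizes used here. A growing sample behaves differently, because new observations undo overfitting to old ones.

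Our construction borrows Feldman's code-based loss [9], the Nemirovski-type function used in [10, 11], and Livni's device for removing ties [13]. Its new element is a sequence of excursions, each reversed by fresh data, whose effects accumulate in the average. The offline example adapts [8]. Our upper bound uses a robust version of the fact that a convex empirical minimum cannot lie far below the population minimum [16]. It also varies the idea of using past iterates as comparators [17], replacing them by their conditional expectations.

### 1.3 Notation and Outline

Norms are Euclidean, $\mathrm W_p$ is the $p$-Wasserstein distance, and $[t]=\{1,\dots,t\}$. The $\sigma$-field $\mathcal F_t$ is generated by $z_1,\dots,z_t$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

Section 2 states the assumptions. Sections 3 and 4 give the upper and lower bounds. Appendix A contains the proofs.

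## 2 Problem Setup

The first two assumptions are those of [1].

**Assumption 1 (Regularity).** The set $\mathcal X$ is convex and compact with diameter $D>0$, the set $\mathcal Z$ is closed and convex, and $\mathbb P^\star$ has a finite $p$-th moment. For each $x$ there is $g$ with $|\ell(x,z)|\le g(1+\|z\|^p)$. If $p=1$ and $\mathcal Z$ is unbounded, then for each $x$ also $\ell(x,z)\le g(1+\|z\|^r)$ for some $g$ and some $r\in(0,1)$.

**Assumption 2 (Piecewise Structure).** We have $\ell=\max_{k\in[K]}\ell_k$, with each $\ell_k$ differentiable, convex in $x$ and concave in $z$. A known number $G>0$ bounds the Lipschitz constant of every $\ell(\cdot,z)$.

Fix a minimizer $x^\star$ of $V(\cdot,\mathbb P^\star)$. We use two known consequences of these assumptions. The first is strong duality [18, Theorem 1]: for $\mathbb P$ with a finite $p$-th moment,

$$V(x,\mathbb P)=\inf_{\lambda\ge0}\big\{\lambda\rho+\mathbb E_{\mathbb P}h(x,z,\lambda)\big\},\qquad h(x,z,\lambda)=\sup_{y\in\mathcal Z}\big\{\ell(x,y)-\lambda\|y-z\|^p\big\}.\tag{2}$$

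The second is the existence of a saddle point [1, Lemma 1]: some $\mathbb Q^\star$ satisfies

$$\mathrm W_p^p(\mathbb Q^\star,\mathbb P^\star)\le\rho,\qquad \min_{x\in\mathcal X}\mathbb E_{\mathbb Q^\star}\ell(x,z)=\mathbb E_{\mathbb Q^\star}\ell(x^\star,z)=V(x^\star,\mathbb P^\star).\tag{3}$$

**Assumption 3 (Fluctuation at the Optimum).** There is a function $M$ with $\mathbb E_{\mathbb P^\star}M^2\le\sigma^2$ and the following property. For each $\lambda\ge0$, the function $h(x^\star,\cdot,\lambda)$ is either identically $+\infty$, or it is integrable and

$$|h(x^\star,z,\lambda)-\mathbb E_{\mathbb P^\star}h(x^\star,\cdot,\lambda)|\le M(z)\quad\text{for all }z\in\mathcal Z.$$

The next lemma shows that the hypotheses of (1) imply this assumption, with $\sigma$ independent of $\rho$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, and let $\mu=(\mathbb E_{\mathbb P^\star}\|z\|^{2p})^{1/(2p)}$. Assumption 3 holds with each of the following values that is finite:*

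*(i) $\sigma=\sup_z\ell(x^\star,z)-\inf_z\ell(x^\star,z)$;*

*(ii) for $p=1$, $\sigma=2\mu\|\ell(x^\star,\cdot)\|_{\rm lip}$;*

*(iii) for $p>1$, $\sigma=C_p\big(\Gamma\mu+g(1+\mu^p)\big)$, where $\Gamma=\mathbb E_{\mathbb P^\star}\max_k\|\nabla_z\ell_k(x^\star,z)\|$, $g$ is the growth constant at $x^\star$, and $C_p$ depends only on $p$.*

> **Algorithm 1 (Online Distributional Best-Response [1]).** Fix $x_1\in\mathcal X$ and $\eta_t=D/(G\sqrt t)$. For $t=1,\dots,T$:
>
> 1. Obtain from an oracle a law $\mathbb Q_t$ with $\mathrm W_p^p(\mathbb Q_t,\hat{\mathbb P}_t)\le\rho$ and $\mathbb E_{\mathbb Q_t}\ell(x_t,z)\ge V(x_t,\hat{\mathbb P}_t)-\delta$.
> 2. Choose a subgradient $g_t$ of $\mathbb E_{\mathbb Q_t}\ell(\cdot,z)$ at $x_t$ with $\|g_t\|\le G$.
> 3. Let $x_{t+1}$ be the projection of $x_t-\eta_tg_t$ onto $\mathcal X$.
>
> Return $\bar x_T=\frac1T\sum_{t\le T}x_t$.

**Assumption 4 (Oracle).** The choices in round $t$ are $\mathcal F_t$-measurable, and $0\le\delta\le GD/\sqrt T$.

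## 3 Convergence Analysis

Uniform convergence over $\mathcal X$ is unavailable, so we use the order in which the data arrive. A typical iterate has empirical error of order $T^{-1/2}$. Its excess loss on the latest $\tau$ observations is therefore at most of order $\sqrt T/\tau$ per observation. Averaging out those observations produces a surrogate decision with the same bound on its *population* gap. The main work is to show that this surrogate stays close to the iterate.

**Proposition 1.** *Suppose Assumptions 1–4 hold with $G=D=1$, and put $B=1+\sigma$. Let $4096\le N\le T$, and let $\tau=2^j\lfloor\sqrt N\rfloor\le N^{3/4}$ for an integer $j\ge0$. There are $\mathcal F_t$-measurable points $y_t\in\mathcal X$, for $N/2<t\le N$, such that*

$$\sum_t\mathbb E\,\mathrm{Gap}(y_t)\le\frac{CBN^{3/2}}{\tau},\qquad \sum_t\mathbb E\|x_t-y_t\|^2\le CB\tau,\qquad \mathbb E[x_t-y_t\mid\mathcal F_{t-\tau}]=0.$$

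A played decision pays the distance $\sqrt{\tau/T}$ to its surrogate. These displacements are orthogonal when they are at least $\tau$ rounds apart, so the averaged decision pays only $\tau/T$. Balancing each cost against $\sqrt T/\tau$ gives the two rates.

**Theorem 1.** *Under Assumptions 1–4, for every $T\ge1$,*

$$\mathbb E\,\mathrm{Gap}(\bar x_T)\le C(GD+\sigma)\,T^{-1/4},\qquad \frac1T\sum_{t=1}^T\mathbb E\,\mathrm{Gap}(x_t)\le C(GD+\sigma)\,T^{-1/6}.$$

## 4 Lower Bounds

Let $\mathcal C(m,p,\rho)$ consist of the instances that satisfy Assumptions 1 and 2, with arbitrary $n$ and $K$, for which:

- $\mathcal X$ is the unit ball, $x_1=0$ and $G=2$, so that $\eta_t=t^{-1/2}$;
- $\mathcal Z=\rho^{1/p}[-4,2]^m$ and $\|\nabla_z\ell_k\|\le2\rho^{-1/p}$ everywhere.

Rescaling $z$ identifies these classes for different radii, so we take $\rho=1$ from now on. Lemma 1(i) gives $\sigma\le12\sqrt m$. Recall that $\vartheta=\min\{p,2\}/m$.

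At a fixed radius, the adversary can move mass between nearby data points and erase differences between their losses. The next lemma shows that differences of order $T^{-\vartheta}$ can survive.

**Lemma 2.** *Put $\Delta=1/\lceil(2T)^{1/m}\rceil$ and $\omega=\Delta^{\min\{p,2\}}/16$. There are distinct points $\zeta_0,\dots,\zeta_{2T}\in\mathcal Z$ and concave differentiable functions $r_0,\dots,r_{2T}$, with $\|\nabla r_i\|\le2$, that have the following property. For any $\Phi_0,\dots,\Phi_{2T}:\mathbb R^n\to\mathbb R$, let*

$$\ell(x,z)=\max_i\{\Phi_i(x)+r_i(z)\}.$$

*If $\mathbb P=\sum_iP_i\delta_{\zeta_i}$ and $P_0\ge1/2$, then there is a number $c(\mathbb P)$ such that, for all $x$,*

$$V(x,\mathbb P)\ge c(\mathbb P)+\sum_iP_i\Phi_i(x).$$

*Equality holds whenever $\max_{i,j}|\Phi_i(x)-\Phi_j(x)|\le\omega$.*

We choose the $\Phi_i$ so that the iterate makes about $T/\tau$ excursions in orthogonal subspaces. Each excursion has length about $\sqrt{\tau/T}$ and harms the data points that were unseen when it began. Fresh observations reverse it within $O(\tau)$ rounds, but it leaves a trace in the average, and the loss adds up these traces.

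**Proposition 2.** *Let $T$ exceed an absolute constant, let $\tau$ be an integer in $[26T^{2/3},T/4]$, and put $\alpha=\sqrt T/\tau$. Draw labels $i_1,\dots,i_T$ independently with probabilities $\pi_0=3/4$ and $\pi_i=1/(8T)$ for $i\in[2T]$. There are $n\le13T^2$ and deterministic 1-Lipschitz functions $\Phi_0,\dots,\Phi_{2T}$ on $\mathbb R^n$, each a maximum of finitely many affine functions, such that the following hold together with probability at least $1/2$.*

*(i) For every $t\le T$, at least half of $i_1,\dots,i_t$ are zero.*

*(ii) The recursion $x_1=0$, $x_{t+1}=x_t-t^{-3/2}\sum_{s\le t}\nabla\Phi_{i_s}(x_t)$ is well defined. For $t\le T$, all $\Phi_i$ are differentiable at $x_t$, $\|x_t\|<1$, and $\max_{i,j}|\Phi_i(x_t)-\Phi_j(x_t)|<3\alpha$.*

*(iii) The function $\Phi=\sum_i\pi_i\Phi_i$ satisfies $\frac1T\sum_t\Phi(x_t)-\Phi(0)\ge2^{-18}\alpha$. If $\tau\ge T^{3/4}$, then also $\Phi(\bar x_T)-\Phi(0)\ge2^{-18}\alpha$.*

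Combining the two constructions gives the lower bounds.

**Theorem 2.** *Fix $m$, $p$ and $\rho$ with $\vartheta<1/2$, and let $T\ge T_0(m,p)$. For each of the inequalities*

$$\mathrm{Gap}(\bar x_T)\ge c\,T^{-\max\{\vartheta,1/4\}},\qquad \frac1T\sum_{t=1}^T\mathrm{Gap}(x_t)\ge c\,T^{-\max\{\vartheta,1/6\}},$$

*there is an instance in $\mathcal C(m,p,\rho)$ with $n\le13T^2$ on which Algorithm 1 with $\delta=0$ satisfies it with probability at least $1/2$. This holds for all choices of best responses and subgradients.*

Taking $m=12$ shows that Theorem 1 is tight up to an absolute constant for every $p$ and $\rho$. The number of pieces $K$ in these instances is finite but at least exponential in $T$.

The second inequality also limits a proof technique. The analysis of [1] begins by bounding $\mathrm{Gap}(\bar x_T)$ by the mean gap of the iterates. No argument that begins this way can give a dimension-free rate better than $T^{-1/6}$.

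Let $\mathsf A_T$ and $\mathsf P_T$ be the suprema of $\mathbb E\,\mathrm{Gap}(\bar x_T)$ and $\frac1T\sum_t\mathbb E\,\mathrm{Gap}(x_t)$ over $\mathcal C(m,p,\rho)$ and over choices satisfying Assumption 4. Let $\mathsf O_T$ be the worst-case expected gap of offline DRO, under any measurable rule for selecting a minimizer.

**Corollary 1.** *If $\vartheta<1/2$, then up to constants depending only on $m$ and $p$,*

$$\mathsf A_T\asymp T^{-\max\{\vartheta,1/4\}},\qquad \mathsf P_T\asymp T^{-\max\{\vartheta,1/6\}},\qquad \mathsf O_T\asymp T^{-\vartheta}.$$

*If $\vartheta>1/2$, then $\mathsf A_T\asymp\mathsf P_T\asymp T^{-1/2}$. The same holds up to a factor $\log T$ if $\vartheta=1/2$.*

Finally, shortening the steps does not restore the parametric rate.

**Corollary 2.** *Let $\vartheta\le1/6$ and $T\ge T_0(m,p)$. If the step sizes are multiplied by any $\kappa\in(0,1]$, possibly depending on $T$, then $\mathsf A_T\ge cT^{-3/8}$ and $\mathsf P_T\ge cT^{-1/3}$.*

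We leave open whether some choice of $\kappa$ attains these two rates.

## A Proofs

Notation introduced within a subsection is local to it.

### A.1 Proof of Lemma 1

We suppress $x^\star$. Part (i) holds because $\inf\ell\le h\le\sup\ell$.

For (ii), let $L=\|\ell\|_{\rm lip}$. The function $h(\cdot,\lambda)$ is identically infinite or $\lambda$-Lipschitz, and it equals $\ell$ when $\lambda\ge L$. It is therefore $L$-Lipschitz whenever it is finite, so we may take $M(z)=L(\|z\|+\mu)$.

For (iii), $h(\cdot,0)$ is constant, and the growth condition gives $|h(z,\lambda)|\le g(1+2^{p-1}\|z\|^p)$ for $\lambda\ge2^{p-1}g$.

Suppose $0<\lambda<2^{p-1}g$. By Markov's inequality, some $z_0\in\mathcal Z$ has $\|z_0\|\le3\mu$ and $\gamma:=\max_k\|\nabla\ell_k(z_0)\|\le3\Gamma$. Concavity gives $\ell(y)\le\ell(z_0)+\gamma\|y-z_0\|$, so the supremum defining $h$ is attained.

Fix $z$ and put $d=\|z-z_0\|$. Let $y$ be either of $z,z_0$, and let $\tilde y$ be the other. Let $y'$ attain $h(y,\lambda)$ and put $r=\|y'-y\|$. Comparing $y'$ with $z_0$ gives $\lambda r^p\le\gamma(r+d)+\lambda d^p$. Hence $\lambda\max\{r,d\}^{p-1}\le2\gamma+\lambda d^{p-1}$. Using $y'$ as a candidate at $\tilde y$, we obtain

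$$h(y,\lambda)-h(\tilde y,\lambda)\le\lambda\big((r+d)^p-r^p\big)\le p2^{p-1}(2\gamma d+\lambda d^p).$$

In every case, a finite $h(\cdot,\lambda)$ differs from a constant by at most
$$M_0(z)=C_p\big(\Gamma(\|z\|+\mu)+g(1+\|z\|^p+\mu^p)\big).$$
Take $M=M_0+\mathbb EM_0$. ∎

### A.2 Proof of Proposition 1

We first record a standard bound that handles the dual multiplier.

**Lemma 3.** *Let $\varphi(\lambda,\xi)$ be measurable in $\xi$, and continuous and convex in $\lambda$ on a compact interval. Suppose $|\varphi(\lambda,\xi)|\le F(\xi)$ with $F\in L^2$. For i.i.d. $\xi_i$,*

$$\mathbb E\sup_\lambda\Big|\sum_{i\le k}\big(\varphi(\lambda,\xi_i)-\mathbb E\varphi(\lambda,\xi)\big)\Big|\le C\|F\|_{L^2}\sqrt k.$$

*Proof.* Let $U(\lambda,\xi)$ be the variation of $\varphi(\cdot,\xi)$ up to $\lambda$. It is continuous, nondecreasing and at most $4F(\xi)$. Split the interval into $\lceil64/\varepsilon^2\rceil$ parts, on each of which $\mathbb E[FU]$ increases by at most $\varepsilon^2\|F\|_{L^2}^2/16$.

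On a part with left endpoint $\lambda'$ and increment $\Delta U$, the bracket $\varphi(\lambda',\cdot)\pm\Delta U$ contains every $\varphi(\lambda,\cdot)$. Its squared width is $4\mathbb E(\Delta U)^2\le16\mathbb E[F\Delta U]\le\varepsilon^2\|F\|_{L^2}^2$.

By [19, Theorem 2.14.2], the expected supremum is at most $C\sqrt k\|F\|_{L^2}\int_0^1\sqrt{1+\log N(\varepsilon)}\,d\varepsilon$, where $N(\varepsilon)$ is the number of brackets of width $\varepsilon\|F\|_{L^2}$ needed to cover the class. This integral is bounded by an absolute constant. ∎

Add a constant to $\ell$ so that $V(x^\star,\mathbb P^\star)=0$. For $w=(x,\lambda)$, define

$$H(w,z)=\lambda\rho+h(x,z,\lambda),\qquad R(w)=\mathbb E_{\mathbb P^\star}H(w,z),\qquad L_I(w)=\sum_{i\in I}H(w,z_i),\qquad L_t=L_{[t]}.$$

The function $H$ is convex and lower semicontinuous in $w$, and 1-Lipschitz in $x$ where finite. By (2), $R(x,\lambda)\ge\mathrm{Gap}(x)\ge0$. The rest of the proof has five steps.

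**Step 1 (Restricting the multiplier).** The function $R(x^\star,\cdot)$ is convex, lower semicontinuous by Fatou's lemma, and at least $\lambda\rho+\mathbb E\ell(x^\star,z)$. Thus
$$\Lambda=\{\lambda\ge0:R(x^\star,\lambda)\le2B\}$$
is a compact interval, and $R(w^\star)=0$ for some $w^\star=(x^\star,\lambda^\star)$. On $\mathcal W=\mathcal X\times\Lambda$, the function $H$ is continuous and

$$|H(w,z)|\le F(z):=1+2B+M(z),\qquad \|F\|_{L^2}\le3B.$$

Let $\hat M_t=t^{-1}\sum_{i\le t}M(z_i)$. For $\lambda\notin\Lambda$ we have $L_t(x,\lambda)/t\ge2B-1-\hat M_t$, whereas $L_t(x,\lambda^\star)/t\le1+\hat M_t$. Hence

$$\min_{\lambda\in\Lambda}L_t(x,\lambda)/t\le V(x,\hat{\mathbb P}_t)+2(\hat M_t-\sigma)_+.$$

Let $\lambda_t$ be the least minimizer of $L_t(x_t,\cdot)$ on $\Lambda$. Put $w_t=(x_t,\lambda_t)$ and $\delta_t=\delta+2(\hat M_t-\sigma)_+$, so that $\mathbb E\delta_t\le2B/\sqrt t$. For all $w=(x,\lambda)\in\mathcal W$, the oracle guarantee and (2) give
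$$\langle g_t,x_t-x\rangle\ge\big(L_t(w_t)-L_t(w)\big)/t-\delta_t.$$
Consequently, on every sample path,

$$\|x_{t+1}-x\|^2\le\|x_t-x\|^2+\frac1t+\frac2{\sqrt t}\Big(\frac{L_t(w)-L_t(w_t)}t+\delta_t\Big).\tag{4}$$

**Step 2 (Loss on a subset of the sample).** We claim that every deterministic index set $I$ satisfies

$$\mathbb E\min_{w\in\mathcal W}L_I(w)\ge-C_0B\sqrt{|I|}\tag{5}$$

for an absolute constant $C_0$. Let $(z_i,z_i')$ be independent draws from an optimal coupling of $\mathbb P^\star$ and the law $\mathbb Q^\star$ in (3). Set

$$\varphi(\lambda,z,z')=\max\big\{\ell(x^\star,z')+\lambda(\rho-\|z-z'\|^p),\ -F(z)-1\big\}.$$

The first entry has nonnegative mean and is at most $H((x^\star,\lambda),z)$. So $\mathbb E\varphi\ge0$ and $|\varphi|\le F+1$ on $\Lambda$. Checking the two entries separately gives

$$H(w,z)\ge\ell(x,z')-\ell(x^\star,z')+\varphi(\lambda,z,z')\qquad(w\in\mathcal W).$$

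By Lemma 3, $\mathbb E\min_\lambda\sum_{i\in I}\varphi(\lambda,z_i,z_i')\ge-CB\sqrt{|I|}$.

Now run online subgradient descent on the losses $\ell(\cdot,z_i')-\ell(x^\star,z_i')$. Its regret is at most $\frac32\sqrt{|I|}$ [20], and its expected total loss is nonnegative by (3). The minimum over $x$ of the sum of these losses therefore has mean at least $-\frac32\sqrt{|I|}$. This proves (5).

Put $e_t=\mathbb EL_t(w_t)+C_0B\sqrt t$, which is nonnegative by (5). Take $w=w^\star$ in (4), multiply by $\sqrt t/2$, and sum by parts. This gives $\sum_{t\le N}e_t/t\le CB\sqrt N$. Let $E_t=e_t+B\sqrt N$. Applying (5) to $[t]\setminus I$, we conclude that

$$\sum_{t\le N}E_t\le CBN^{3/2},\qquad \mathbb EL_I(w_t)\le E_t\quad(I\subseteq[t]).\tag{6}$$

**Step 3 (Averaging out recent observations).** Let $b=\lfloor\sqrt N\rfloor$. In this step and the next, $\tau$ ranges over the numbers $2^jb\le N^{3/4}$. Write $w_{t|s}=(x_{t|s},\lambda_{t|s})=\mathbb E[w_t\mid\mathcal F_s]$. For $\tau\le t\le N$, define $\mathcal S=\{t,t-b,\dots,t-\tau+b\}$ and

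$$r_t(\tau)=\frac b\tau\sum_{s\in\mathcal S}\mathbb ER(w_{t|s}),\qquad v_t(\tau)=\mathbb E\|x_t-x_{t|t-\tau}\|^2.$$

Fix $s\in\mathcal S$, and put $I=\{s-b+1,\dots,s\}$ and $d_s=x_{t|s}-x_{t|s-b}$. The point $x_{t|s-b}$ is independent of the observations in $I$. Lipschitz continuity in $x$ and Lemma 3 give

$$\begin{aligned}
b\,\mathbb ER(w_{t|s})&\le b\,\mathbb ER(x_{t|s-b},\lambda_{t|s})+b\,\mathbb E\|d_s\|\\
&\le\mathbb EL_I(x_{t|s-b},\lambda_{t|s})+CB\sqrt b+b\,\mathbb E\|d_s\|\\
&\le\mathbb EL_I(w_{t|s})+CB\sqrt b+2b\,\mathbb E\|d_s\|.
\end{aligned}$$

Since $L_I$ is convex and $\mathcal F_s$-measurable, $\mathbb EL_I(w_{t|s})\le\mathbb EL_I(w_t)$. The $d_s$ are martingale increments, so $\sum_s\mathbb E\|d_s\|^2=v_t(\tau)$. Sum over $s$, apply (6) to the union of the blocks, and use Cauchy–Schwarz:

$$\tau r_t(\tau)\le E_t+\frac{CB\tau}{\sqrt b}+2\sqrt{b\tau v_t(\tau)}\le CE_t+2N\sqrt{v_t(\tau)/\tau}.\tag{7}$$

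The last inequality uses $\tau/\sqrt b\le C\sqrt N$ and $b\tau^2\le N^2$.

**Step 4 (Doubling the window).** Let $s\le t$ and $N/4\le t<t+l\le N$. For $u\ge t$, independence, Jensen's inequality and (6) give

$$\mathbb EL_u(w_{t|s})=\mathbb EL_s(w_{t|s})+(u-s)\mathbb ER(w_{t|s})\le E_t+(u-s)\mathbb ER(w_{t|s}).$$

Also $-\mathbb EL_u(w_u)\le C_0B\sqrt N$ for $u\le N$. Sum (4) over rounds $t,\dots,t+l-1$ with comparator $w_{t|s}$. Because $x_{t|s}$ is $\mathcal F_t$-measurable,

$$v_{t+l}(l)\le\mathbb E\|x_{t+l}-x_{t|s}\|^2\le\mathbb E\|x_t-x_{t|s}\|^2+\frac{Cl}{N^{3/2}}\Big(E_t+(t+l-s)\mathbb ER(w_{t|s})\Big).\tag{8}$$

Taking $s=t$ and $l=b$, and using $R\le3B$, yields $v_{t+b}(b)\le CbN^{-3/2}E_t$.

Next take $l=2\tau$ and average (8) over $s\in\mathcal S$. The first term on its right side is at most $v_t(\tau)$. By (7),

$$v_{t+2\tau}(2\tau)\le v_t(\tau)+\frac{C\tau E_t}{N^{3/2}}+C\sqrt{\frac{\tau v_t(\tau)}N}\le\frac32v_t(\tau)+\frac{C\tau E_t}{N^{3/2}},$$

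where the last step uses Young's inequality and $E_t\ge\sqrt N$.

Put $A(\tau)=\sum_{N/4+2\tau\le t\le N}v_t(\tau)$. By (6), $A(b)\le CBb$ and $A(2\tau)\le\frac32A(\tau)+CB\tau$. Since $3/2<2$, induction gives $A(\tau)\le CB\tau$ with one constant for all scales. As $N\ge4096$ implies $2\tau\le N/4$,

$$\sum_{N/2<t\le N}v_t(\tau)\le CB\tau.\tag{9}$$

**Step 5 (The surrogate).** Let $y_t=(b/\tau)\sum_{s\in\mathcal S}x_{t|s}$. By convexity, $\mathbb E\,\mathrm{Gap}(y_t)\le r_t(\tau)$ and $\mathbb E\|x_t-y_t\|^2\le v_t(\tau)$. The first claim follows by summing (7) and using (6), (9) and Cauchy–Schwarz. The second follows from (9), and the third from the tower property. ∎

### A.3 Proof of Theorem 1

Rescale $x$ and $\ell$ so that $G=D=1$. Apply Proposition 1 and put $\xi_t=x_t-y_t$. Then $\mathbb E\langle\xi_t,\xi_u\rangle=0$ for $|t-u|\ge\tau$. With sums over $N/2<t\le N$,

$$\mathbb E\Big\|\sum_t\xi_t\Big\|^2\le2\tau\sum_t\mathbb E\|\xi_t\|^2\le CB\tau^2,\qquad \sum_t\mathbb E\|\xi_t\|\le C\sqrt{BN\tau}.$$

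The function $\mathrm{Gap}$ is convex and 1-Lipschitz. If $\tilde x_N$ is the average of the iterates in this range, then

$$N\,\mathbb E\,\mathrm{Gap}(\tilde x_N)\le CB\Big(\frac{N^{3/2}}\tau+\tau\Big),\qquad \sum_t\mathbb E\,\mathrm{Gap}(x_t)\le CB\Big(\frac{N^{3/2}}\tau+\sqrt{N\tau}\Big).$$

Choose an admissible $\tau\in(N^{3/4}/2,N^{3/4}]$ in the first bound, and $\tau\in(N^{2/3}/2,N^{2/3}]$ in the second. The right sides become $CBN^{3/4}$ and $CBN^{5/6}$.

Sum over the values $N=T,\lfloor T/2\rfloor,\lfloor T/4\rfloor,\dots$ that are at least $4096$. Fewer than $4096$ iterates remain, and each has gap at most one. Dividing by $T$ proves the second claim. The first follows in the same way, using convexity across the ranges. ∎

### A.4 Proof of Lemma 2

Let $\zeta_0=0$, and choose $\zeta_1,\dots,\zeta_{2T}$ from a grid of spacing $\Delta$ in $[-4,-3]^m$. Let $e$ be the first coordinate vector, and put $\psi(y)=\sqrt{\|y\|^2+\Delta^2}-\Delta$. This function is nonnegative, convex, differentiable and 1-Lipschitz. It is at least $\Delta/9$ when $\|y\|\ge\Delta/2$.

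It suffices to find $\lambda\ge0$ and $y_i\in\mathcal Z$ with $\sum_iP_i\|y_i-\zeta_i\|^p=1$ such that, for all $i$, $j$ and $y$,

$$r_j(y)-\lambda\|y-\zeta_i\|^p\le\mu_i-\omega\mathbf 1\{j\ne i\},\qquad \mu_i:=r_i(y_i)-\lambda\|y_i-\zeta_i\|^p.\tag{10}$$

Indeed, the feasible law $\sum_iP_i\delta_{y_i}$ gives the lower bound with $c(\mathbb P)=\sum_iP_ir_i(y_i)$. If the values $\Phi_i(x)$ differ by at most $\omega$, then (10) gives $h(x,\zeta_i,\lambda)\le\Phi_i(x)+\mu_i$, and (2) gives equality.

**Case 1 ($p<2$).** Take $r_0(y)=\langle e,y\rangle$ and $r_i(y)=-\psi(y-\zeta_i)$ for $i\ge1$. With $s=P_0^{-1/p}\in[1,2]$, set $y_0=se$, $y_i=\zeta_i$ for $i\ge1$, and $\lambda=s^{1-p}/p\ge1/4$.

Then (10) holds for $j=i$, with $\mu_0=s(1-1/p)\in[0,1]$ and $\mu_i=0$ otherwise. For $j\notin\{0,i\}$, the point $y$ is at least $\Delta/2$ away from $\zeta_i$ or from $\zeta_j$. The left side of (10) is then at most $-\min\{\Delta/9,(\Delta/2)^p/4\}\le-\omega$. For $j=0\ne i$, it is at most $\langle e,\zeta_i\rangle+\mu_0\le-2$.

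**Case 2 ($p\ge2$).** Take $r_i(y)=\langle e,y\rangle-\psi(y-\zeta_i-e)$, $y_i=\zeta_i+e$ and $\lambda=1/p$. Write $y=y_i+u$. Bernoulli's inequality gives $\|e+u\|^p/p\ge1/p+\langle e,u\rangle+\|u\|^2/2$. The left side of (10) is therefore at most

$$\mu_i-\tfrac12\|u\|^2-\psi(u+\zeta_i-\zeta_j).$$

This is at most $\mu_i$. For $j\ne i$, it is at most $\mu_i-\min\{\Delta^2/8,\Delta/9\}\le\mu_i-\omega$. ∎

### A.5 Proof of Proposition 2

We build a trajectory using history-dependent subgradients, and then perturb the functions so that these choices are forced. Put

$$\eta_t=t^{-1/2},\qquad \gamma=\sqrt{\tau/T},\qquad \beta=\frac T{32\tau^{3/2}},\qquad \theta=\frac2{\sqrt T},\qquad J=\Big\lfloor\frac T{4\tau}\Big\rfloor.$$

Since $\tau^{3/2}\ge128T$ and $\tau\le T/4$,

$$\beta\le2^{-12},\qquad \beta\gamma=\frac\alpha{32},\qquad \theta\le\frac{\tau\gamma}{64T},\qquad \frac T8\le J\tau\le\frac T4.\tag{11}$$

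For $j\in[J]$, let $t_j=\lceil T/2\rceil+(j-1)\tau$ and $I_j=\{t_j+1,\dots,t_j+\tau\}$.

**Step 1 (The functions).** There are vectors $u_S\in\mathbb R^{50T}$, indexed by $S\subseteq[2T]$, with $\|u_S\|^2=3/4$ and $|\langle u_S,u_{S'}\rangle|\le1/4$ for $S\ne S'$. Indeed, by Hoeffding's inequality, independent scaled sign vectors fail with probability at most $4^{2T}e^{-50T/18}<1$. The unit vectors $v_S=(u_S,\frac12)$ and $a_S=(u_S,-\frac12)$ satisfy

$$\langle a_S,v_S\rangle=\tfrac12,\qquad \langle a_S,v_{S'}\rangle\le0,\qquad \langle a_S,a_{S'}\rangle=\langle v_S,v_{S'}\rangle\ge0\qquad(S\ne S').\tag{12}$$

The variable $w$ has one component $w^s\in\mathbb R^{50T+1}$ for each $s\in\bigcup_jI_j$. Define $A_jw=\tau^{-1/2}\sum_{s\in I_j}w^s$ and

$$\phi_0(w)=\max\Big\{0,\ \max_{s,S}\big(-\tfrac14\langle v_S,w^s\rangle\big)\Big\},$$

$$\phi_i(w)=\phi_0(w)+\beta\sum_{j=1}^J\max_{S\not\ni i}\big(\langle a_S,A_jw\rangle-\theta\big)_+\qquad(i\in[2T]).$$

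These are nonnegative maxima of finitely many affine functions. The vectors $A_j^\top a_S$ have unit norm and are orthogonal for different $j$. Thus $\phi_i$ has Lipschitz constant at most $1/4+\beta\sqrt J$, which is at most $1/2$ if $\tau\ge T^{3/4}$.

**Step 2 (The trajectory).** Fix a label sequence. Let $S_j$ be the set of nonzero labels among $i_1,\dots,i_{t_j}$. Let $N_{j,t}$ count the $s\le t$ with $i_s\notin S_j\cup\{0\}$. Starting from $\nu_{j,1}=0$, define

$$w_t^s=\frac{\eta_s}4\mathbf 1\{s<t\}\,v_{S_j}-\nu_{j,t}\,a_{S_j}\quad(s\in I_j),\qquad Y_{j,t}=\langle a_{S_j},A_jw_t\rangle,$$

$$\nu_{j,t+1}=\nu_{j,t}+\frac{\beta\eta_tN_{j,t}}{t\sqrt\tau}\mathbf 1\{Y_{j,t}>\theta\}.$$

Block $j$ vanishes for $t\le t_j+1$, so $w_t$ depends only on $i_1,\dots,i_{t-1}$. By (12),

$$Y_{j,t+1}=Y_{j,t}+\frac{\eta_t}{8\sqrt\tau}\mathbf 1\{t\in I_j\}-\frac{\beta\eta_tN_{j,t}}t\mathbf 1\{Y_{j,t}>\theta\}.\tag{13}$$

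A nonzero decrement requires $Y_{j,t}>\theta$ and $t>T/2$, and is then at most $\beta\eta_t\le\theta$. Hence $Y_{j,t}\ge0$. It follows that $\nu_{j,t}\le\max_{s\in I_j}\eta_s/8\le\min_{s\in I_j}\eta_s/4$. Therefore $\|w_t^s\|\le\eta_s/2$ and $\|w_t\|^2\le1/8$.

We check that this is a subgradient trajectory. If $s<t$, then (12) and the bound on $\nu_{j,t}$ give $\langle v_S,w_t^s\rangle\ge0$ for all $S$. Components in future blocks vanish. If $s\ge t$ and both lie in $I_j$, then $-\langle v_S,w_t^s\rangle\le\nu_{j,t}/2$, with equality at $S=S_j$.

So for $t\in I_j$, the piece $(t,S_j)$ of $\phi_0$ is active at $w_t$, and we let $g_{0,t}$ be its gradient. For $t$ outside all blocks, the zero piece is active, and we let $g_{0,t}=0$.

By (12), $\langle a_S,A_jw_t\rangle\le0$ for $S\ne S_j$. Hence, for $i\ge1$,

$$\phi_i(w_t)=\phi_0(w_t)+\beta\sum_{j:\,i\notin S_j}(Y_{j,t}-\theta)_+,\qquad g_{i,t}:=g_{0,t}+\beta\sum_{j:\,i\notin S_j,\ Y_{j,t}>\theta}A_j^\top a_{S_j}\in\partial\phi_i(w_t).\tag{14}$$

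These subgradients depend only on $i$ and $i_1,\dots,i_{t-1}$. The definitions give $w_{t+1}=w_t-(\eta_t/t)\sum_{s\le t}g_{i_s,t}$.

**Step 3 (Each excursion rises).** For $t\in I_j$ we have $N_{j,t}/t\le2\tau/T$, so the decrement in (13) is at most $\eta_t/(16\sqrt\tau)$. Thus $Y_{j,t_j+1+l}\ge l/(16\sqrt{\tau T})$ for $0\le l\le\tau$. Since $Y_{j,t}\ge0$ at all times, the average $\bar w=\frac1T\sum_{t\le T}w_t$ satisfies

$$\langle a_{S_j},A_j\bar w\rangle\ge\frac{\tau\gamma}{32T}.$$

By (11), every unobserved label $i\ge1$ has $\phi_i(\bar w)\ge\beta J\tau\gamma/(64T)\ge2^{-14}\alpha$. Such labels have total probability at least $1/8$, so

$$\sum_i\pi_i\phi_i(\bar w)\ge2^{-17}\alpha.\tag{15}$$

**Step 4 (Each excursion returns).** Call a label sequence *good* if it satisfies (i) and $N_{j,t_j+\tau}\ge\tau/16$ for every $j$.

A simple random walk with upward probability $3/4$ stays nonnegative forever with probability $2/3$. So (i) has probability at least $2/3$. Given the first $t_j$ labels, $N_{j,t_j+\tau}$ is binomial with $\tau$ trials and success probability at least $1/8$. By Hoeffding's inequality, a sequence is good with probability at least $2/3-Je^{-\tau/128}$, which exceeds $1/2$ for large $T$.

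Fix a good sequence. By (13), $Y_{j,t}\le\gamma/4$. After $I_j$, this quantity is nonincreasing. While it exceeds $\theta$, it drops by at least $\beta T^{-3/2}\tau/16=\gamma/(512\tau)$ per round. Hence $Y_{j,t}>\theta$ only if $t_j<t\le t_j+129\tau$.

At most 129 indices $j$ therefore contribute to (14) at any time. This gives

$$0\le\phi_i(w_t)-\phi_0(w_t)\le\frac{129\beta\gamma}4\le2\alpha,\qquad \|g_{i,t}\|\le\frac14+\beta\sqrt{129}\le\frac12.\tag{16}$$

**Step 5 (Removing ties).** Following [13], we add a coordinate $u$ that records the history. Choose distinct $b_0,\dots,b_{2T}\in(0,1/2]$. For $0<\varepsilon\le2^{-20}\alpha$, put $\chi_i(u)=\frac\varepsilon2(u-b_i)^2$. Define $u_1=0$ and $u_{t+1}=u_t-(\eta_t/t)\sum_{s\le t}\chi_{i_s}'(u_t)$. Then $u_t\in[0,1/2]$ and

$$u_{t+1}=\sum_{r=1}^t\Big(\frac1r\sum_{s\le r}b_{i_s}\Big)\varepsilon\eta_r\prod_{l=r+1}^t(1-\varepsilon\eta_l).$$

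The $r$-th summand is a polynomial in $\varepsilon$ of degree exactly $t-r+1$. The polynomial $u_{t+1}$ therefore determines $t$ and the averages in parentheses, and hence $i_1,\dots,i_t$. By avoiding finitely many values of $\varepsilon$, we ensure that distinct histories of length less than $T$ give distinct values of $u$.

Let $\mathsf h$ range over the prefixes of good sequences, of lengths $0,\dots,T-1$. Write $w_{\mathsf h}$, $u_{\mathsf h}$ and $g_{i,\mathsf h}$ for the quantities determined by $\mathsf h$. Define

$$\Phi_i(w,u)=\max_{\mathsf h}\Big\{\phi_i(w_{\mathsf h})+\langle g_{i,\mathsf h},w-w_{\mathsf h}\rangle+\chi_i(u_{\mathsf h})+\chi_i'(u_{\mathsf h})(u-u_{\mathsf h})\Big\}.$$

If $\tau\ge T^{3/4}$, also include $\phi_i(w)-\varepsilon$ in this maximum. By (16) and Step 1, $\Phi_i$ is 1-Lipschitz. The dimension is $n=J\tau(50T+1)+1\le13T^2$.

At $(w_{\mathsf h},u_{\mathsf h})$, the piece $\mathsf h$ equals $\phi_i(w_{\mathsf h})+\chi_i(u_{\mathsf h})$. Every other piece is strictly smaller there, by convexity of $\phi_i$ and by strict convexity and nonnegativity of $\chi_i$. Thus $\Phi_i$ is differentiable there with gradient $(g_{i,\mathsf h},\chi_i'(u_{\mathsf h}))$.

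On a good sequence, the recursion in (ii) consequently produces $x_t=(w_t,u_t)$, with $\|x_t\|^2\le3/8$. Since $0\le\chi_i(u_t)\le\varepsilon$, the rest of (ii) follows from (16).

Finally, $\Phi(0)\le\varepsilon$ and $\Phi_i(x_t)\ge\phi_i(w_t)$. Jensen's inequality and (15) give the first claim of (iii). If $\tau\ge T^{3/4}$, then $\Phi_i(\bar x_T)\ge\phi_i(\bar w)-\varepsilon$, which gives the second. ∎

### A.6 Proof of Theorem 2

Let $q=\max\{\vartheta,1/4\}$ for the first inequality and $q=\max\{\vartheta,1/6\}$ for the second. Take $\tau=\lceil384\,T^{1/2+q}\rceil$. Since $q<1/2$, Proposition 2 applies for large $T$, and $\tau\ge T^{3/4}$ in the first case. Moreover,

$$\alpha\ge T^{-q}/385,\qquad 3\alpha\le T^{-\vartheta}/128\le\omega.$$

Insert the functions $\Phi_i$ into Lemma 2 and set $\mathbb P^\star=\sum_i\pi_i\delta_{\zeta_i}$. Each piece of $\ell$ is an affine function of $x$ plus some $r_i(z)$, so the instance belongs to $\mathcal C(m,p,1)$.

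Work on the event of Proposition 2, and suppose that Algorithm 1 has reached the point $x_t$ of that proposition. By Lemma 2 and continuity,
$$V(\cdot,\hat{\mathbb P}_t)=c(\hat{\mathbb P}_t)+\frac1t\sum_{s\le t}\Phi_{i_s}$$
near $x_t$. This function is differentiable at $x_t$, which is interior to $\mathcal X$.

For an exact best response, $\mathbb E_{\mathbb Q_t}\ell(\cdot,z)$ lies below $V(\cdot,\hat{\mathbb P}_t)$ and touches it at $x_t$. Its only subgradient at $x_t$ is thus the gradient of $V(\cdot,\hat{\mathbb P}_t)$. By induction, the algorithm generates exactly $x_1,\dots,x_T$.

Lemma 2 also applies to $\mathbb P^\star$, with equality at $x_1=0$. Hence, for every $x\in\mathcal X$,

$$\mathrm{Gap}(x)\ge V(x,\mathbb P^\star)-V(0,\mathbb P^\star)\ge\Phi(x)-\Phi(0).\tag{17}$$

Proposition 2(iii) now gives both inequalities. ∎

### A.7 Proof of Corollary 1

In this proof, constants may depend on $m$ and $p$.

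**Upper bounds.** We follow the entropy argument of [6, 7]. Every $\ell(x,\cdot)$ has oscillation at most $12\sqrt m$, so (2) may be restricted to $\lambda\le12\sqrt m$. Let $\mathcal H$ be the class of functions $h(x,\cdot,\lambda)-\max_z\ell(x,z)$ with $x\in\mathcal X$ and $\lambda$ in this range.

Uniformly bounded and Lipschitz convex functions on a cube have sup-norm entropy at most $C\varepsilon^{-m/2}$ at scale $\varepsilon$ [19, Corollary 2.7.10]. If $p\ge2$, adding $C\|z\|^2$ turns every member of $\mathcal H$ into such a function.

If $p<2$, replace the cost $\|y-z\|^p$ by $(\|y-z\|^2+s^2)^{p/2}$, where $s=\varepsilon^{1/p}\le1$. This changes each member by at most $C\varepsilon$, and the new cost has Hessian at most $ps^{p-2}I$. After multiplying by $s^{2-p}$ and adding $C\|z\|^2$, the modified functions are uniformly bounded, Lipschitz and convex. It suffices to cover these at scale $s^2$.

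In both cases $\mathcal H$ has entropy at most $C\varepsilon^{-1/\vartheta}$. By (2) and Dudley's entropy bound, as in the proof of [7, Theorem 2.2],

$$\epsilon_t:=\mathbb E\sup_x|V(x,\hat{\mathbb P}_t)-V(x,\mathbb P^\star)|\le C\inf_{0<a\le1}\Big\{a+\frac1{\sqrt t}\int_a^1\varepsilon^{-1/(2\vartheta)}d\varepsilon\Big\}.$$

This is $O(t^{-\min\{\vartheta,1/2\}})$, with an additional logarithm if $\vartheta=1/2$. We have $\mathsf O_T\le2\sup\epsilon_T$, where the supremum is over instances. The $O(\sqrt T)$ regret bound for the subgradient steps gives

$$\mathsf A_T\le\mathsf P_T\le CT^{-1/2}+\frac2T\sum_t\sup\epsilon_t.$$

Taking the minimum with Theorem 1 proves the upper bounds.

**Online lower bounds.** For $\vartheta<1/2$, use Theorem 2. For $\vartheta\ge1/2$, and for the finitely many $T<T_0$, take $n=1$ and $\ell(x,z)=x/(4\sqrt T)$. Then $|x_t|\le1/2$ for $t\le T$, so all iterates and their average have gap at least $1/(8\sqrt T)$.

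**Offline lower bound.** Index the coordinates by the sets $S\subseteq[2T]$ of size $T$. Apply Lemma 2 with $\mathbb P^\star=\sum_i\pi_i\delta_{\zeta_i}$ and

$$\Phi_0(x)=-\frac\omega{16\sqrt n}\sum_Sx_S,\qquad \Phi_i(x)=\Phi_0(x)+\omega\sum_{S\not\ni i}x_S^2\quad(i\ge1).$$

By Markov's inequality, $\hat{\mathbb P}_T(\{\zeta_0\})\ge1/2$ with probability at least $1/2$. On this event, Lemma 2 holds with equality throughout $\mathcal X$.

Some $S$ contains all observed nonzero labels, and the empirical objective is strictly decreasing in $x_S$. Every minimizer thus has norm one. Since $\sum_i\pi_i\Phi_i(x)=\Phi_0(x)+\omega\|x\|^2/8$, the argument for (17) shows that its gap is at least $\omega/16\ge cT^{-\vartheta}$. ∎

### A.8 Proof of Corollary 2

The losses in Theorem 2 are defined for all $x\in\mathbb R^n$. Replace $\ell(x,z)$ by $\kappa\ell(x/\kappa,z)$, which again gives an instance of the class. With steps $\kappa\eta_t$, the iterates become $\kappa x_t$. By (17), $\mathsf A_T\ge c\kappa T^{-1/4}$ and $\mathsf P_T\ge c\kappa T^{-1/6}$.

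Next take $n=1$ and $\ell(x,z)=ax$, with $a=\min\{1,1/(4\kappa\sqrt T)\}$. The iterates stay in $[-1/2,0]$, so $\mathsf A_T,\mathsf P_T\ge a/2$. If $a=1$, both claims follow at once. Otherwise, the geometric mean of the two lower bounds is $cT^{-3/8}$ for $\mathsf A_T$ and $cT^{-1/3}$ for $\mathsf P_T$. ∎
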